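# Making Approximation Algorithms Strongly Polynomial for Problems with Linear Constraints and Nonnegative Quadratic Costs

Claude

*Autonomous unpublished manuscript*

keywords: Approximation algorithms; Strongly polynomial time; Scheduling; Weight reduction

## 1 Introduction

Suppose that $n$ jobs with processing times $p_j$ and weights $w_j$ must be sequenced on one machine against a common due date $d$. The cost of a sequence is its total weighted tardiness
$$\sum_{j=1}^n w_j(C_j-d)^+,$$
where $C_j$ is the completion time of job $j$ and $t^+=\max\{t,0\}$. A *$\rho$-approximation algorithm* returns a solution whose value is within a factor $\rho$ of the optimum. A *fully polynomial-time approximation scheme* (FPTAS) achieves $\rho=1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. An algorithm is *strongly polynomial* if its number of steps is polynomially bounded independently of the values of the input numbers, and all intermediate numbers have polynomial length. Here a comparison or one of the operations $+,-,\times,\div$ counts as one step.

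The problem above is NP-hard [19]. Kellerer–Strusevich [11] gave an FPTAS, and Kabasawa–Murata–Shigeno [8] modified it to run in strongly polynomial time. They suggested that their technique would be useful for other problems. Further strongly polynomial FPTASs have since been designed for particular problems [9, 18] and for a class of monotone dynamic programs [1]. This raises a general question: does every approximation algorithm for a problem of this kind have a strongly polynomial counterpart? For exact optimization of linear costs, the analogous question was answered by Frank–Tardos [6]. Their theorem does not cover weighted tardiness, where input numbers are multiplied together.

We show that the answer is yes for all *quadratic problems*. Informally, a problem is quadratic if the following hold once its discrete choices are fixed.

- The constraints are linear in the input numbers and the continuous variables.
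- The cost has degree at most two in the input numbers and the continuous variables.
- The cost is nonnegative whenever the constraints hold.

The coefficients of these expressions must have length polynomial in the combinatorial size of the instance. The input numbers count as variables, so $w_jC_j$ has degree two. Section 4 gives the formal definition.

Our main result (Theorem 7) is that **any $\rho$-approximation algorithm for a quadratic problem yields a $(1+\varepsilon)\rho$-approximation algorithm that calls it only on instances with short numbers.** With $m$ input numbers there are at most $m(m+1)/2$ calls. The length of the numbers in these calls is polynomial in the combinatorial size and $\log(\rho/\varepsilon)$, and the remaining work is strongly polynomial. In particular, every quadratic problem with an FPTAS has a strongly polynomial FPTAS.

The result applies to non-preemptive scheduling with weighted completion times, flow times, tardiness and earliness, on identical or unrelated machines and in shops. For example, it gives a strongly polynomial FPTAS for weighted tardiness on one machine with any fixed number of due dates. The polynomials are large, and we do not improve the running times of specialized algorithms such as [9].

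We also show that the hypotheses cannot be dropped. When the discrete choices are given by a membership oracle, our theorem remains true. In that model it becomes false for cubic costs, for quadratic constraints, for quadratic costs that are nonnegative only on the given input, and for $\varepsilon=0$. Finally, an exact Frank–Tardos reduction is impossible even for $\sum w_jC_j$ on one machine: preserving the order of all schedules can require exponentially many bits.

Section 2 reviews earlier techniques. Section 3 shortens the input numbers, and Section 4 derives the main theorem and its applications. Section 5 proves the lower bounds.

## 2 Previous Work

The scheme of [11] groups the states of a dynamic program. It uses breakpoints $Z_{\rm UB}/w_j$, where $Z_{\rm UB}$ is an upper bound on the optimum. The strongly polynomial version in [8] rests on a lemma from [15], by which the subset sums of $n$ numbers occupy only $O(n\log n)$ binary orders of magnitude. Kacem [9] later reached the running time $O(n^2/\varepsilon)$, and Xu [18] treated the symmetric quadratic knapsack problem. These results, like the framework of Alon–Halman [1], depend on the form of a dynamic program.

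Frank–Tardos [6] change the input instead. They replace a vector by a short integer vector on which all linear forms with small integer coefficients have the same signs. Etscheid et al. [5] use this for kernelization, and Bentert et al. [2] extend it to costs that are piecewise linear in the input numbers. Knop–Koutecký [12] and Levin [14] reduce objectives that are quadratic in the decision variables, by treating their coefficients as independent numbers.

Two difficulties remain. First, if the products $w_ip_j$ are reduced as independent numbers, the results need not be products. They then do not form an input for the given algorithm. Second, preserving comparisons does not by itself preserve approximation ratios [16, Appendix G]; see [3, Section 6.2] for a remedy for linear knapsack problems. Ordinary rounding does not help, since an arbitrarily small change of $p_j$ can turn a zero tardiness into a positive one.

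Throughout, $\|\cdot\|$ is the maximum norm. We use the decomposition behind the Frank–Tardos theorem, and include its proof to fix the constants.

**Lemma 1 ([6])** *Let $a\in\mathbb Q^m$ be nonzero, let $K\ge2$ be an integer, and put $V=2^{m^2}(2K)^m$. With a number of steps polynomial in $m$ and $\log K$, on numbers of polynomial length, one can find nonzero $v_1,\dots,v_h\in\mathbb Z^m$ with $h\le m$ and positive rationals $\lambda_1,\dots,\lambda_h$ such that*
$$a=\sum_{i=1}^h\lambda_iv_i,\qquad \|v_i\|\le V,\qquad K\lambda_{i+1}\|v_{i+1}\|\le\lambda_i\quad(i<h).$$

Proof. Start with the residual $r=a$. While $r\neq0$, put $u=r/\|r\|$ and find by bisection a short dyadic vector $\tilde u$ with $\|u-\tilde u\|\le1/(2KV)$. The simultaneous approximation algorithm of [13, Proposition 1.39] finds in polynomial time an integer $t$ with $1\le t\le2^{m(m+1)/4}(2K)^m\le V$ and a vector $v\in\mathbb Z^m$ with $\|t\tilde u-v\|\le1/(2K)$.

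Thus $\|tu-v\|\le1/K<1$. It follows that $v_j=tu_j$ whenever $u_j\in\{0,\pm1\}$, and that $\|v\|=t$. Put $\lambda=\|r\|/t$, so that $\lambda\|v\|=\|r\|$. The next residual $r-\lambda v=\lambda(tu-v)$ has smaller support and has norm at most $\lambda/K$. This gives the stated bounds. Each round multiplies a common denominator of the residual by $t$, so all lengths stay polynomial. ∎

## 3 Reduction Algorithm

Fix a nonzero $a\in\mathbb Q^m$ and a positive integer $N$. Write $z\sim_Na$ if $b\cdot z$ and $b\cdot a$ have the same sign for every $b\in\mathbb Z^m$ with $\|b\|\le N$. Define the polyhedral cone
$$\mathcal C=\{z\in\mathbb R^m\mid b\cdot z\ge0\text{ for all }b\in\mathbb Z^m\text{ with }\|b\|\le N,\ b\cdot a\ge0\}.$$
We call a quadratic form $q$ *admissible* if

- $q(z)=z^\top Qz/D$, where $Q$ is a symmetric integer matrix with entries in $[-N,N]$ and $D\in\{1,\dots,N\}$; and
- $q(z)\ge0$ for every rational $z\sim_Na$.

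An admissible form is nonnegative on all of $\mathcal C$. Indeed, rational points are dense in $\mathcal C$, and $z+\tau a\sim_Na$ for all $z\in\mathcal C$ and $\tau>0$.

Let $\varepsilon$ be the reciprocal of a positive integer, and let $Z>0$. A *$Z$-reduction with accuracy $\varepsilon$* consists of a vector $\hat a\in\mathbb Z^m$ with $\hat a\sim_Na$ and a number $\kappa>0$ such that every admissible $q$ satisfies
$$q(\hat a)=0\iff q(a)=0, \tag{1}$$
$$\min\Big\{\frac{q(a)}{1+\varepsilon},\frac Z\varepsilon\Big\}\le\kappa\,q(\hat a)\le(1+\varepsilon)q(a)+\varepsilon Z. \tag{2}$$
Thus values comparable to $Z$ are nearly preserved, much smaller values stay small, and much larger values stay large.

The terms of an admissible form may cancel almost completely at $a$. We first remove this cancellation by a change of coordinates. The representation below is of the kind that Bundfuss–Dür [4] use to certify copositivity, and the bound on the minimizers follows the argument of Vavasis [17]. We need it for its size bounds, and the algorithm never computes it. Put
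$$H=(2mN)^{2m},\qquad M=NH^{2m}.$$

**Lemma 2** *For every admissible $q$ there are $r\le m$ vectors $b_1,\dots,b_r\in\mathbb Z^m$ with $\|b_i\|\le M$ and $b_i\cdot a>0$, and numbers $\gamma_{ij}\in\{0\}\cup[1/M,M]$, such that*
$$q(z)=\sum_{i,j=1}^r\gamma_{ij}(b_i\cdot z)(b_j\cdot z)\qquad\text{for all }z\sim_Ma.$$

Proof. Let $s$ be the sign vector of $a$. Then $s\cdot z=\|z\|_1$ on $\mathcal C$, so $P=\{z\in\mathcal C\mid s\cdot z=1\}$ is a polytope.

We first show that on every nonempty face $F$ of $P$, some minimizer $u$ of $q$ has a positive multiple $g\in\mathbb Z^m$ with $\|g\|_1\le H$. Choose a minimizer $u$ for which the smallest face $F'$ containing $u$ has least dimension. The affine hull of $F'$ is given by a system $Ez=(1,0,\dots,0)^\top$ of full row rank. The rows of $E$ are $s$ and some of the vectors defining $\mathcal C$.

Since $u$ lies in the relative interior of $F'$, the vector $Qu$ lies in the row space of $E$, and $Q$ is positive semidefinite on $\ker E$. If $e^\top Qe=0$ for some nonzero $e\in\ker E$, then $q$ is constant on the line $u+\mathbb Re$. This line meets a proper face of $F'$, contrary to the choice of $u$. Hence $Q$ is positive definite on $\ker E$, and the matrix
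$$\begin{pmatrix}Q&E^\top\\E&0\end{pmatrix}$$
is nonsingular. It has order at most $2m$, so its determinant has absolute value $\Delta_0\le(2m)!\,N^{2m}\le H$. The vector $u$, extended by multipliers, solves a system with this matrix and an integer right-hand side. By Cramer's rule, $g=\Delta_0u$ is integral, and $\|g\|_1=\Delta_0\le H$.

Next we decompose $a$. Put $z_1=a$. Given a nonzero $z_i\in\mathcal C$, let $F_i$ be the smallest face of $P$ containing $z_i/\|z_i\|_1$. Take $u_i$ and $g_i$ for this face as above, and put
$$t_i=\max\{t\mid z_i-tg_i\in\mathcal C\},\qquad z_{i+1}=z_i-t_ig_i.$$
Every inequality of $\mathcal C$ that is tight at $z_i$ is tight at $g_i$. Hence $t_i>0$, tight inequalities remain tight, and $F_1\supseteq F_2\supseteq\cdots$. The number $t_i$ is finite because $s\cdot g_i>0$.

By the maximality of $t_i$, some vector $c_i$ defining $\mathcal C$ has $c_i\cdot g_i>0$ and $c_i\cdot z_{i+1}=0$. Then $c_i\cdot g_j=0$ for all $j>i$, so the $g_i$ are linearly independent. The process therefore reaches $z_{r+1}=0$ for some $r\le m$, and $a=\sum_it_ig_i$.

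For $j\ge i$ we have $u_j\in F_i$. Since $u_i$ minimizes $q$ on the convex set $F_i$, we get $u_i^\top Q(u_j-u_i)\ge0$. Thus $u_i^\top Qu_j\ge u_i^\top Qu_i\ge0$. Consequently every $g_i^\top Qg_j$ is an integer in $[0,NH^2]$.

Let $G$ be the matrix with columns $g_1,\dots,g_r$. All its minors are at most $H^m$ in absolute value. Its column space is defined by linear equations whose nonzero coefficients are, up to sign, such minors. This space contains $a$, so it contains every $z\sim_Ma$.

Choose a nonsingular $r\times r$ submatrix of $G$, with absolute determinant $\Delta\le H^m$. Cramer's rule gives integer vectors $b_i$ with $\|b_i\|\le H^m$ such that $z=\sum_i(b_i\cdot z)g_i/\Delta$ on the column space. In particular $b_i\cdot a=\Delta t_i>0$. The lemma follows with $\gamma_{ij}=g_i^\top Qg_j/(D\Delta^2)$. ∎

We now describe the algorithm. It uses $\delta=\varepsilon/10$ and the integers
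$$K=\frac{2mM}\delta,\quad V=2^{m^2}(2K)^m,\quad\Gamma=m^4M^3V^2,\quad L=\frac{4\Gamma^2}\varepsilon,\quad J=\frac{4m}\delta.$$
It also receives a rational $\Theta>0$, which is a guess for the order of magnitude of $Z$.

**step 1** Compute $a=\sum_{i=1}^h\lambda_iv_i$ by Lemma 1.

**step 2** **(2-1)** Sort the distinct numbers among $\lambda_1,\dots,\lambda_h,\Theta/\lambda_1,\dots,\Theta/\lambda_h$ as $\xi_1<\dots<\xi_t$.

**(2-2)** Put $\varphi(\xi_1)=J^{t-1}$ and
$$\varphi(\xi_{l+1})=\varphi(\xi_l)\,\frac{\lceil J\min\{\xi_{l+1}/\xi_l,\,L\}\rceil}J\qquad(l=1,\dots,t-1).$$

**step 3** Put $\mu_i=\varphi(\lambda_i)$. Return $\hat a=\sum_i\mu_iv_i$ and $\kappa=\Theta/(\varphi(\xi_1)\varphi(\xi_t))$.

The points $\Theta/\lambda_i$ play a role similar to the breakpoints $Z_{\rm UB}/w_j$ of [11]. Comparing a product $\lambda_i\lambda_j$ with $\Theta$ amounts to comparing two points of the sorted list. Step 2 shortens the long gaps of this list and keeps its symmetry.

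Call a positive vector $\nu\in\mathbb R^h$ *separated* if $K\nu_{i+1}\|v_{i+1}\|\le\nu_i$ for all $i<h$. By Lemma 1, $\lambda$ is separated.

**Lemma 3** *The vector $\mu$ is separated, its entries are integers at most $(JL)^{2m}$, and for all $i,j$,*
$$\min\Big\{\frac{\lambda_i\lambda_j}{1+\delta},\,L\Theta\Big\}\le\kappa\mu_i\mu_j\le(1+\delta)\lambda_i\lambda_j+\frac\Theta L. \tag{3}$$

Proof. Each factor in step (2-2) is a multiple of $1/J$ in $[1,L]$, and $t\le2m$. This gives integrality and the size bound.

Each factor is also between $1$ and $1+1/J$ times $\min\{\xi_{l+1}/\xi_l,L\}$. Since $(1+1/J)^{2m}\le e^{\delta/2}\le1+\delta$, any two points $\xi\ge\xi'$ of the list satisfy
$$\min\{\xi/\xi',L\}\le\varphi(\xi)/\varphi(\xi')\le(1+\delta)\,\xi/\xi'. \tag{4}$$
We have $L\ge V^2\ge KV$, so (4) gives $\mu_i/\mu_{i+1}\ge K\|v_{i+1}\|$.

The map $\xi\mapsto\Theta/\xi$ reverses the list. Hence the $l$th and $(t-l)$th factors in step (2-2) are equal. The product $\varphi(\xi)\varphi(\Theta/\xi)$ is therefore the same for all $\xi$ in the list, and it equals $\Theta/\kappa$. Put
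$$X=\frac{\lambda_i\lambda_j}\Theta=\frac{\lambda_i}{\Theta/\lambda_j},\qquad X'=\frac{\kappa\mu_i\mu_j}\Theta=\frac{\varphi(\lambda_i)}{\varphi(\Theta/\lambda_j)}.$$
If $X\ge1$, then (4) gives $\min\{X,L\}\le X'\le(1+\delta)X$. If $X<1$, then (4) applied to the reciprocals gives $X/(1+\delta)\le X'\le\max\{X,1/L\}$. Both cases imply (3). ∎

Write $z(\nu)=\sum_i\nu_iv_i$, so that $a=z(\lambda)$ and $\hat a=z(\mu)$.

**Lemma 4** *Every separated $\nu$ satisfies $z(\nu)\sim_Ma$. Moreover, for every admissible $q$ there is a polynomial $\pi(\nu)=\sum_{i,j}c_{ij}\nu_i\nu_j$ such that*
$$(1-\delta)^2\pi(\nu)\le q(z(\nu))\le(1+\delta)^2\pi(\nu)\qquad\text{for all separated }\nu. \tag{5}$$
*Each $c_{ij}$ is zero or at least $1/\Gamma$, and $\sum_{i,j}c_{ij}\le\Gamma$.*

Proof. Let $b\in\mathbb Z^m$ with $\|b\|\le M$. If $b\cdot v_i=0$ for all $i$, then $b\cdot z(\nu)=0$ for all $\nu$. Otherwise let $i=i(b)$ be the first index with $b\cdot v_i\ne0$. For separated $\nu$ and $l>i$ we have $\nu_l\|v_l\|\le\nu_iK^{-(l-i)}$. Hence
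$$|b\cdot z(\nu)-\nu_i\,b\cdot v_i|\le mM\sum_{l>i}\nu_l\|v_l\|\le\frac{2mM}K\nu_i\le\delta\,\nu_i|b\cdot v_i|. \tag{6}$$
So the sign of $b\cdot z(\nu)$ is the same for all separated $\nu$, including $\lambda$. This proves the first claim.

Now take the vectors $b_l$ of Lemma 2. Since $b_l\cdot a>0$, the number $b_l\cdot v_{i(b_l)}$ is an integer in $[1,mMV]$. Define $\pi$ by replacing each factor $b_l\cdot z$ in Lemma 2 by $(b_l\cdot v_{i(b_l)})\nu_{i(b_l)}$. All terms are nonnegative, so (6) implies (5). Each nonzero coefficient of $\pi$ is at least $1/M\ge1/\Gamma$, and their sum is at most $m^2M(mMV)^2=\Gamma$. ∎

**Theorem 5** *Given a nonzero $a\in\mathbb Q^m$ and positive integers $N$ and $1/\varepsilon$, one can compute*

*(a) a $Z$-reduction with accuracy $\varepsilon$, for any given rational $Z>0$;*

*(b) a nonempty list of at most $m(m+1)/2$ such reductions which, for every admissible $q_0$ with $q_0(a)>0$, contains a $q_0(a)$-reduction.*

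*The entries of every $\hat a$ have $O(m^4\log(2mN)+m^2\log(1/\varepsilon))$ bits. The number of steps is polynomial in $m$, $\log N$ and $\log(1/\varepsilon)$, and all intermediate numbers have polynomial length.*

Proof. We show that the algorithm returns a $Z$-reduction whenever
$$\Theta/(2\Gamma)\le Z\le2\Gamma\Theta. \tag{7}$$
Lemmas 3 and 4 give $\hat a\in\mathbb Z^m$ and $\hat a\sim_Na$. By (5), each of $q(a)$ and $q(\hat a)$ vanishes exactly when $\pi$ is the zero polynomial. This proves (1).

Our choice of $\delta$ gives $(1+\delta)^2\le2$, $(1-\delta)^2\ge1/2$, and $(1+\delta)^3/(1-\delta)^2\le1/(1-5\delta)\le1+\varepsilon$. By (3), (5) and (7),
$$\kappa q(\hat a)\le(1+\delta)^2\Big((1+\delta)\pi(\lambda)+\frac{\Gamma\Theta}L\Big)\le(1+\varepsilon)q(a)+\frac{4\Gamma^2Z}L=(1+\varepsilon)q(a)+\varepsilon Z.$$

For the lower bound, suppose first that $\kappa\mu_i\mu_j\ge\lambda_i\lambda_j/(1+\delta)$ whenever $c_{ij}>0$. Then
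$$\kappa q(\hat a)\ge\frac{(1-\delta)^2}{1+\delta}\pi(\lambda)\ge\frac{q(a)}{1+\varepsilon}.$$
Otherwise, by (3), some pair with $c_{ij}>0$ has $\kappa\mu_i\mu_j\ge L\Theta$. Then
$$\kappa q(\hat a)\ge\frac{L\Theta}{2\Gamma}\ge\frac{LZ}{4\Gamma^2}=\frac Z\varepsilon.$$
This proves (2).

For (a), take $\Theta=Z$. For (b), run steps 2 and 3 with $\Theta=\lambda_i\lambda_j$ for all $i\le j$. Given $q_0$, let $\pi_0$ be its polynomial from Lemma 4, and let $\Theta$ be the largest $\lambda_i\lambda_j$ that has a nonzero coefficient in $\pi_0$. Then $\Theta/\Gamma\le\pi_0(\lambda)\le\Gamma\Theta$, so (7) holds for $Z=q_0(a)$.

Finally we estimate the complexity. We have $\log M=O(m^2\log(2mN))$, and hence $\log(JLV)=O(m^3\log(2mN)+m\log(1/\varepsilon))$. The bound on the bits follows from $\|\hat a\|\le mV(JL)^{2m}$. Each ceiling in step (2-2) is at most $JL$ and is found by bisection in $O(\log(JL))$ steps. The rest follows from Lemma 1. ∎

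## 4 Strongly Polynomial Time Algorithm

An instance of a *quadratic problem* is a pair $(\sigma,a)$. The string $\sigma$ describes the combinatorial structure and determines a dimension $m\le|\sigma|$. The vector $a\in\mathbb Q^m$ holds the input numbers.

With $\sigma$ is associated a set $X_\sigma$ of *configurations*, which are strings of length polynomial in $|\sigma|$. From $\sigma$ and $x\in X_\sigma$ one can compute in polynomial time integer matrices $A_x,B_x,S_x$ and a quadratic form $f_x(a,y)$ with integer coefficients. A *solution* is a pair $(x,y)$ with $x\in X_\sigma$ and $y$ rational such that
$$A_xa+B_xy\ge0,\qquad y\ge0,\qquad S_xa>0. \tag{8}$$
Its value is $f_x(a,y)$. The vector $y$ and any group of constraints may be absent. We require that
$$f_x(a,y)\ge0\quad\text{for all rational }(a,y)\text{ satisfying (8).} \tag{9}$$
The goal is to minimize or to maximize the value. For maximization we require that the values in each instance be bounded. Algorithms are run only on instances that have a solution. We assume neither that $f_x$ is convex nor that membership in $X_\sigma$ is easy to test.

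Constants and linear terms are expressed through an extra coordinate $a_0=1$ with the constraint $a_0>0$. An instance with another value of $a_0$ is equivalent to the one obtained by dividing by $a_0$.

To carry a solution from $\hat a$ back to $a$, we express its continuous part as a linear function of the input numbers. The next lemma is an algorithmic form of the argument in [17].

**Lemma 6** *There is an integer $N_0=2^{\mathrm{poly}(|\sigma|)}$ with the following property. Given a solution $(x,y)$ of an instance $(\sigma,z)$, one can find in polynomial time a matrix $Y$ such that $(x,Yz)$ is a solution that is at least as good. Here $Y=Y'/D$ for an integer matrix $Y'$ with entries in $[-N_0,N_0]$ and some $D\in\{1,\dots,N_0\}$.*

Proof. Put $f=f_x$ for minimization and $f=-f_x$ for maximization. Write the first two groups of (8) together as $Az+By\ge0$, and let $R$ be the polyhedron of vectors $y$ that they define. It contains no line, and $f(z,\cdot)$ is bounded below on it. Write
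$$2f(z,y)=y^\top Qy+2y^\top Gz+z^\top Q'z$$
with integer matrices, where $Q$ is symmetric.

Let $B_I$ be a maximal linearly independent set among the rows of $B$ whose inequalities are tight at $y$. Let $A_I$ be the corresponding rows of $A$, and put $U=\ker B_I$.

Suppose that $Q$ is not positive definite on $U$. Gaussian elimination gives a nonzero rational $e\in U$ with $e^\top Qe\le0$. The line $y+\mathbb Re$ meets $R$ in a segment or a half-line. On this set $f$ is concave and bounded below, so it is minimized at an endpoint. Move $y$ to that endpoint.

Suppose instead that $Q$ is positive definite on $U$, which includes the case $U=\{0\}$. The minimizer $y^\circ$ of $f$ on $y+U$ is determined by the nonsingular system
$$Qy^\circ+B_I^\top\omega=-Gz,\qquad B_Iy^\circ=-A_Iz.$$
Cramer's rule gives $y^\circ=Yz$, where $Y$ depends only on $\sigma$, $x$ and $I$ and has the stated form. If $y^\circ\in R$, return $Y$. Otherwise move $y$ towards $y^\circ$ as far as $R$ permits. By convexity on $y+U$, this does not increase $f$.

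Each move keeps all tight inequalities tight and increases the rank of $B_I$. So the procedure stops after at most $\dim y$ moves. In each move, the new vector $(y,1)$ is proportional to the image of the old one under a matrix of polynomial length, which depends only on $\sigma,x,z,I$ and the blocking row. Hence the length of $y$ stays polynomial. ∎

Call a pair $(x,Y)$ a *rule* if $x\in X_\sigma$ and $Y$ has the form stated in Lemma 6. A rule is *feasible for $z$* if $(x,Yz)$ is a solution of $(\sigma,z)$. Its *cost form* is $q(z)=f_x(z,Yz)$.

Choose $N=2^{\mathrm{poly}(|\sigma|)}$ so that, for every rule, it bounds $2D^2$ and the absolute entries of $DA_x+B_xY'$, of $Y'$, of $S_x$, and of the symmetric matrix of $2D^2q$. Then the following hold.

(i) If $z\sim_Na$, the same rules are feasible for $z$ and for $a$.

(ii) The cost form of a rule feasible for $a$ is admissible, by (i) and (9).

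(iii) Some rule gives an optimal solution of $(\sigma,a)$, by Lemma 6 and because there are finitely many rules.

Let $\mathcal A$ be a $\rho$-approximation algorithm, where $\rho\ge1$ is known and does not depend on $a$. For maximization this means that $\mathcal A$ achieves at least $1/\rho$ times the optimum. Let $0<\varepsilon\le1$. If $a=0$ we call $\mathcal A$ directly. Otherwise we proceed as follows.

**step 0** Put $\eta=1/\lceil8\rho/\varepsilon\rceil$. Compute the list of Theorem 5(b) with accuracy $\eta$.

**step 1** For each $\hat a$ in the list, run $\mathcal A$ on $(\sigma,\hat a)$ and convert its answer into a rule $(x,Y)$ by Lemma 6.

**step 2** Return the best of the solutions $(x,Ya)$.

**Theorem 7** *For every quadratic problem, this procedure is a $(1+\varepsilon)\rho$-approximation algorithm. It calls $\mathcal A$ at most $m(m+1)/2$ times, on instances with the same structure $\sigma$ and with integers of length polynomial in $|\sigma|$ and $\log(\rho/\varepsilon)$. The number of other steps is polynomial in $|\sigma|$, $\log(\rho/\varepsilon)$ and the length of the answers of $\mathcal A$, and these steps use numbers of polynomial length.*

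*In particular, a quadratic problem that has an FPTAS has a strongly polynomial FPTAS.*

Proof. By (i) and (iii), every instance passed to $\mathcal A$ has a solution, and every pair in step 2 is a solution of $(\sigma,a)$. Let $q^*$ be the cost form of a rule that is optimal for $a$, and put $Z=q^*(a)$.

Suppose that $Z>0$. By (ii) and Theorem 5, the list contains a $Z$-reduction $(\hat a,\kappa)$. Let $q$ be the cost form of the rule found for $\hat a$. It is admissible by (i) and (ii).

For minimization we have $q(\hat a)\le\rho q^*(\hat a)$, since the optimal rule is feasible for $\hat a$. The upper bound in (2) gives
$$\kappa q(\hat a)\le\rho(1+2\eta)Z<Z/\eta.$$
The lower bound in (2) therefore yields
$$q(a)\le(1+\eta)\kappa q(\hat a)\le(1+\eta)(1+2\eta)\rho Z\le(1+\varepsilon)\rho Z.$$

For maximization we have $q(\hat a)\ge q^*(\hat a)/\rho$ and $q(a)\le Z$. Applying (2) to $q$ and to $q^*$ gives
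$$q(a)+2\eta Z\ge\kappa q(\hat a)\ge\frac Z{(1+\eta)\rho}\ge\frac{(1-\eta)Z}\rho.$$
Hence $q(a)\ge(1-3\rho\eta)Z/\rho\ge(1-\varepsilon/2)Z/\rho\ge Z/((1+\varepsilon)\rho)$.

Suppose that $Z=0$. For maximization every solution is optimal. For minimization, take any $\hat a$ in the list. By (1), $q^*(\hat a)=0$. So the rule found for $\hat a$ has $q(\hat a)=0$, and (1) gives $q(a)=0$.

The complexity bounds follow from Theorem 5 and from Lemma 6, which is run only on the short instances. If $\mathcal A$ is an FPTAS, take $\rho=1+\varepsilon$. Each call then takes time polynomial in $|\sigma|$ and $1/\varepsilon$, and the ratio is at most $1+3\varepsilon$. ∎

We now return to scheduling. Let $r_j$ and $d_j$ be the release date and the due date of job $j$. Let $U_j$ be $1$ if $C_j>d_j$ and $0$ otherwise.

**Corollary 8** *Consider a non-preemptive scheduling problem on one machine, on identical or unrelated parallel machines, or in a flow, job or open shop, with all operations and machines listed individually. It may have release dates, deadlines, precedence constraints and set-up times. Let the cost be a sum of terms of the types*
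$$w_jC_j,\qquad w_j(C_j-r_j),\qquad w_j(C_j-d_j)^+,\qquad w_j(d_j-C_j)^+,\qquad w_jU_j,$$
*each type with its own weights. Let the input numbers be nonnegative integers, restricted at most by conditions on which of them are zero and which times coincide.*

*If the problem has an FPTAS, then it has a strongly polynomial FPTAS. If it has a polynomial-time $\rho$-approximation algorithm for a constant $\rho$, then it has a strongly polynomial $(1+\varepsilon)\rho$-approximation algorithm whose number of steps is also polynomial in $\log(1/\varepsilon)$.*

Proof. Let $\sigma$ record everything except the numbers, together with which numbers are zero and which times coincide. We include these conditions in (8), requiring the other numbers to be positive and the distinct times to keep their order.

A configuration specifies the machine of each operation, the order of the operations on each machine and within each job, and a set of jobs declared tardy. The vector $y$ lists the starting times. We require $C_j\ge d_j$ for the declared jobs and $C_j\le d_j$ for the others. All scheduling constraints now have the form (8). We write $w_jU_j$ as $w_ja_0$ for a declared job. Then every cost term is zero or a product of two nonnegative linear forms, so (9) holds.

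An integer instance with a general $a_0$ is an ordinary integer instance in which the terms $U_j$ have weights $a_0w_j$. Every schedule is described by a solution of the same cost. Conversely, every solution describes a schedule of no larger cost, since the only discrepancy is a charge for a declared job with $C_j=d_j$. Thus Theorem 7 applies. ∎

**Corollary 9** *The following problems have strongly polynomial FPTASs:*

*(a) total weighted tardiness on one machine with any fixed number of distinct due dates;*

*(b) single-item capacitated lot-sizing with nonnegative set-up costs and nonnegative linear production and holding costs.*

Proof. Part (a) follows from Corollary 8 and the FPTAS of Karakostas–Kolliopoulos–Wang [10].

For (b), van Hoesel–Wagelmans [7] give an FPTAS. Let $x$ be the set of production periods, and let $y$ list the production and inventory levels. The balance and capacity constraints have the form (8). After the set-up costs are multiplied by $a_0$, the cost is a quadratic form satisfying (9). The constraint matrix in $y$ is totally unimodular, so allowing rational plans does not change the optimum of an integer instance. Hence Theorem 7 applies. Since the cost is linear in $y$, Lemma 6 stops only when $U=\{0\}$. The returned plan is therefore a vertex, and it is integral for integer input. ∎

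Other quadratic problems include fixed-charge network flow, capacitated facility location with splittable demands, and quadratic assignment with given flows and distances, all with nonnegative input numbers.

## 5 Lower Bounds

The procedure of Section 4 never tests membership in $X_\sigma$. Theorem 7 therefore remains valid when $X_\sigma$ is given by a membership oracle. We show that, in this model, it cannot be extended in any of four directions.

Let $k\ge2$, let $\sigma$ be $2k+1$ in unary, and let a set $\mathcal H\subseteq\{0,1\}^k$ be given by a membership oracle. The input numbers are positive rationals $c,u_1,\dots,u_k,w_1,\dots,w_k$. Put
$$\alpha_1=2c^2,\qquad\alpha_i=u_{i-1}^2\quad(2\le i\le k),\qquad\beta_i=cu_i\quad(1\le i\le k).$$
The configurations are the *public* ones $1,\dots,k$ and the *hidden* ones $x\in\mathcal H$. There are no continuous variables. Consider the following minimization problems.

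| Problem | Cost of a hidden configuration | Cost of public $i$ | Feature |
|---|---|---|---|
| A | $\sum_l\alpha_lw_l$ | $\beta_iw_i$ | nonnegative cubic cost |
| B | $0$, feasible only if $\alpha_l\le\beta_l$ for all $l$ | $c^2$ | quadratic constraints |
| C | $0$ | $\beta_i-\alpha_i$ | condition (9) fails |
| D | $\sum_l\alpha_l$ | $\beta_i+\sum_{l\ne i}\alpha_l$ | a quadratic problem |

**Theorem 10** *Each of the four problems can be solved exactly in time polynomial in the input length. However, a deterministic algorithm needs at least $2^k-1$ oracle queries in the worst case to achieve*

*(a) any ratio $\rho=\rho(k)$ for A, B or C, even on inputs where all costs are nonnegative;*

*(b) the ratio $1+\varepsilon$ for D, when $0\le\varepsilon\le2^{-3\cdot2^{k-1}}$.*

Proof. If $\beta_i<\alpha_i$ for some $i$, then every hidden configuration is infeasible or costs more than public $i$. In this case the best public configuration is optimal.

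Otherwise $u_1/c\ge2$, and $u_i/c\ge(u_{i-1}/c)^2$ for $i\ge2$. Hence $u_k/c\ge2^{2^{k-1}}$, and the input has at least $2^{k-1}$ bits. We can then query all of $\{0,1\}^k$ in polynomial time.

For the lower bounds, let $\mathcal H$ have exactly one element. Take an integer $\Lambda\ge2$, put $c=1$, and define successively $u_i=\Lambda\alpha_i$ and $w_i=1/\alpha_i$. Then $\beta_i=\Lambda\alpha_i$.

For (a), choose $\Lambda>\rho k$. In A, the hidden configuration costs $k$ and each public one costs $\Lambda$. In B and C, the hidden configuration is feasible with cost $0$, while the public costs are positive.

For (b), choose $\Lambda=2$. Then $u_i=2^{3\cdot2^{i-1}-1}$, and the hidden cost is $\sum_l\alpha_l\le2\alpha_k=u_k$. Public $i$ exceeds this cost by $\alpha_i\ge2>\varepsilon u_k$.

In every case the algorithm must output the element of $\mathcal H$. After fewer than $2^k-1$ negative answers, at least two candidates remain. ∎

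Part (b) shows that the dependence on $\log(1/\varepsilon)$ in Theorem 7 cannot be removed. Our last result needs no oracle. It concerns the common due date problem with $d=0$, and it rules out an exact reduction that preserves all comparisons as in [2, 6].

**Theorem 11** *For every $k\ge2$ there is an instance of minimizing $\sum_jw_jC_j$ on one machine, with $n=2k+2$ jobs, that has the following property. If positive integers $p'_j,w'_j$ rank all job sequences in the same way, including ties, then some $p'_j$ has more than $2^{n/2-3}$ bits.*

Proof. Put $s_0=1$, $s_1=2$, and $s_{i+1}=s_i^2$ for $i\ge1$. For $0\le i\le k$, take a job $A_i$ with processing time $s_i$ and weight $2s_i$, and a job $B_i$ with processing time and weight $s_i$.

If job $j$ immediately precedes job $l$, swapping them increases the cost by $\Delta(j,l)=w_jp_l-w_lp_j$. Any two disjoint pairs of jobs can be made adjacent in the same sequence. So the ranking determines the sign of each $\Delta(j,l)$, and it determines the comparison of these values for disjoint pairs. In our instance,
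$$\Delta(A_i,A_j)=\Delta(B_i,B_j)=0,\qquad\Delta(A_i,B_j)=s_is_j.$$
It follows that $w'/p'$ has a constant value $\theta_A$ on the jobs $A_i$ and a smaller constant value $\theta_B$ on the jobs $B_i$. Hence $\Delta'(A_i,B_j)=(\theta_A-\theta_B)\,p'_{A_i}p'_{B_j}$.

Put $e_i=p'_{A_i}/p'_{A_0}$ and $f_i=p'_{B_i}/p'_{B_0}$. For $1\le i<k$, the pair $(A_i,B_i)$ ties with both $(A_{i+1},B_0)$ and $(A_0,B_{i+1})$. This gives $e_{i+1}=f_{i+1}=e_if_i$. Comparing $(A_1,B_1)$ with $(A_0,B_0)$ gives $e_2=e_1f_1>1$.

Therefore $e_k=e_2^{2^{k-2}}$. Its numerator in lowest terms is at least $2^{2^{k-2}}$ and divides $p'_{A_k}$. ∎

## 6 Conclusion

For quadratic problems, the dependence of an approximation algorithm on the magnitudes of the input numbers can always be removed, at the loss of a factor $1+\varepsilon$. The question that [8] settled for one FPTAS thus has a positive answer for every FPTAS in this class. In the oracle model, degree two is the largest degree for which such a general statement holds.

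Our theorem does not cover weighted objectives on uniformly related machines, where a weight, a processing requirement and an inverse speed are multiplied. Nor does it cover integer variables with large ranges, or integrality conditions on the input that cannot be removed by scaling. It remains open which of these problems have enough additional structure to admit a similar reduction.
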